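# After Adversarial Training, On-manifold Attacks Are as Strong as Regular Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples are often attributed to leaving the data manifold. Xiao et al. (2022) asked how much of the vulnerability of a neural network is due instead to on-manifold adversarial examples. We answer this question for adversarial training, on curved manifolds and with arbitrary labels, without assuming that training finds a global optimum.

Let the manifold have reach $\tau$, and train against $\ell_2$ attacks with random radii up to $\varepsilon$. We prove that attacks confined to any tube of radius greater than $\rho_0=\tau-\sqrt{\tau^2-\varepsilon^2}\approx\varepsilon^2/2\tau$ attain the loss of unrestricted attacks, up to a vanishing error. This holds at every local minimizer of a depth-$N$ ReLU network with an infinitely wide first layer, with error $O(1/N)$. For finite residual networks, it holds at stationary points and along SGD, and the threshold $\rho_0$ is sharp.

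We also prove an exact identity for the adversarial distribution shift of any classifier with a dense first layer. In the penalty form of $\ell_2$ adversarial training, the attack at a stationary point cannot increase the variance of the data in any direction. This is the opposite of what the Gaussian likelihood model predicts.

## 1 Introduction

Small perturbations of the input can change the prediction of an accurate neural network (Szegedy et al., 2014). The standard defense is adversarial training (Madry et al., 2018), and it leaves a large robust error. A common explanation is the off-manifold assumption:

> *A network is reliable on the data manifold, and an attack succeeds by moving away from it.*

Xiao et al. (2022) challenged this explanation. In their experiments, approximately on-manifold attacks were stronger than off-manifold attacks, even against adversarially trained models. They raised the following question:

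> *How much of the adversarial error of a trained network is due to on-manifold adversarial examples?*

Their theory concerns a Gaussian density fitted by maximum likelihood, so the manifold is linear and there is no neural network. In that model the regular attack favors the directions of smallest variance and inflates them. They note that the distribution shift is hard to characterize in general, because the minimax problem is hard to analyze.

We show that, after adversarial training, **essentially all of the adversarial error is attained on the manifold**, up to an unavoidable curvature term.

**Main idea.** We do not solve the minimax problem. A point off the manifold can be attacked from one side only, so moving it toward the manifold brings it closer to every data point that can reach it. Composing a network with this motion therefore takes budget away from every off-manifold attack and gives none to any other attack. Averaged over the radius, the adversarial risk falls at a rate proportional to the advantage of off-manifold attacks. The motion is the same for all networks and all labels. We then show that a deep network can carry out this motion at a small cost in weight decay. Training cannot stop while the advantage is large.

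**Table 1:** Summary of the main results.

| Data | Network | Training | Result |
|---|---|---|---|
| Arbitrary | Dense first layer | Stationary points | Exact distribution shift (Thm. 4.1) |
| Linear subspace | Dense first layer | SGD | On-manifold attacks match (Thm. 4.2) |
| Any compact support | Deep ReLU, infinitely wide first layer | Local minimizers | On-manifold attacks match (Thm. 5.2) |
| Any compact support | Finite residual network | Stationary points, SGD | On-manifold attacks match (Thms. 5.3, 5.4) |
| Circle | Finite residual network | Global minimizer | $\rho_0$ is sharp (Thm. 6.1) |

The paper makes three contributions.

- We bound the difference between regular and on-manifold attacks on adversarially trained deep networks. The results hold for every data distribution on a given compact set.
- We determine the second-order adversarial distribution shift of classifiers. The variance inflation in the Gaussian model turns out to come from the normalizing constant of the likelihood.
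- Our main technical tool is a descent inequality valid for every network and every attack norm (Thm. 5.1). It compares the global maxima of two nonconcave attack problems, and it does not involve the Lipschitz constant of the network.

## 2 Related Work

**Attack.** On-manifold adversarial examples were studied by Gilmer et al. (2018) and Stutz et al. (2019). Zhang et al. (2022) bound the adversarial risk by normal and in-manifold risks. For standard training of two-layer networks on data in a linear subspace, Melamed et al. (2023) and Haldar et al. (2024) prove off-manifold vulnerability. Haldar et al. also suggest, without proof, that adversarial training should remove it.

**Defense.** Robust networks have perceptually aligned gradients (Tsipras et al., 2019). Srinivas et al. (2023) explain this by the hypothesis that robust training produces off-manifold robustness. They analyze Bayes-optimal and linear models, and their evidence for deep networks is empirical. Allen-Zhu and Li (2021) prove feature purification for two-layer networks on sparse-coding data. Mousavi-Hosseini et al. (2024) show that an optimal robust predictor can ignore independent irrelevant coordinates.

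When the learner optimizes over all classifiers, optimal attacks solve transport and barycenter problems (Bhagoji et al., 2019; Pydi and Jog, 2020; García Trillos et al., 2023). This anticipates the local convex hull that appears below. Our results concern parametrized networks, which may be far from optimal.

**Techniques.** Thm. 4.1 combines the optimality condition of the attack with the stationarity identity of Boix-Adserà et al. (2025). Thm. 5.2 uses the balancing of homogeneous layers (Du et al., 2018). Our residual model, and the near-conservation of weight norms across its layers at minimizers, come from Owhadi (2023). We prove a version that holds at arbitrary weights. The SGD analysis uses the Moreau envelope method of Davis and Drusvyatskiy (2019). Training with random radii is used, for example, by Hou and Liu (2026).

## 3 On-manifold Adversarial Attacks

**Regular and restricted attacks.** Let $(x,y)\sim\mathcal D$, where $x$ lies in a compact set $S\subset\mathbb R^d$ and $y$ lies in a finite set. The distribution may be a population or an empirical one. Let $\|\cdot\|$ be the attack norm, $\|\cdot\|_*$ its dual, and $|\cdot|$ the Euclidean or Frobenius norm. Write $F(z,y)\ge0$ for the loss of a network at input $z$, and assume that it is locally Lipschitz.

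For an open set $U\supset S$, define
$$m(r)=\max_{\|z-x\|\le r}F(z,y),\qquad m_U(r)=\sup_{\|z-x\|\le r,\ z\in U}F(z,y).$$
The excess risk that an attacker gains by leaving $U$ is
$$\operatorname{Gap}_U(F)=\mathbb E\sup_{0\le r\le\varepsilon}\big[m(r)-m_U(r)\big].\tag{3.1}$$

This quantity also controls attack rates. Suppose that success means a loss above $\ell_0$, as in binary classification. By Markov's inequality, the probability that a regular attack reaches $\ell_0+\zeta$, while no attack of the same radius succeeds inside $U$, is at most $\operatorname{Gap}_U(F)/\zeta$.

**Adversarial training.** For a distribution $\nu$ of radii on $(0,\varepsilon]$, the adversarial risk is
$$\mathcal R(F)=\mathbb E\int m(r)\,\nu(dr).$$
We call $\nu$ *$c$-spread* if $\nu\ge c\cdot\mathrm{Unif}(0,\varepsilon]$, where $c>0$. For example, one may use the radius $\varepsilon$ on all but a fraction $c$ of the examples, and a uniform radius on the rest.

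Suppose now that $F$ is $C^1$. An *attack* is a random point $x'=x+\delta$, and we write $p=\nabla_zF(x',y)$. The attack is *optimal* if $x'$ attains $m(r)$, where $r\sim\nu$ is independent of $(x,y)$. Ties may be broken randomly. It is *first-order* if
$$\|\delta\|\le\varepsilon\quad\text{and}\quad p\cdot\delta=\|p\|_*\|\delta\|.$$
Optimal attacks and fixed points of projected gradient ascent are first-order.

**Lemma 3.1.** *If $F$ is $C^1$ and $\nu$ is $c$-spread, every optimal attack satisfies*
$$\operatorname{Gap}_U(F)\le\frac\varepsilon c\,\mathbb E\big[\|p\|_*\mathbf 1\{x'\notin U\}\big].$$
*If $\nu$ is uniform and $F\le1$, then also $\mathbb E\|p\|_*\le1/\varepsilon$.*

**The local hull.** Let $S^\varepsilon$ be the closed $\varepsilon$-neighborhood of $S$, and put $S_z=\{x\in S:\|x-z\|\le\varepsilon\}$. Define
$$\mathcal H=\big\{z\in S^\varepsilon:\ \text{no }w\text{ satisfies }\|w-x\|<\|z-x\|\text{ for all }x\in S_z\big\}.$$
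This is a local version of the weakly efficient points of location theory (Durier and Michelot, 1986). It contains $S$.

Recall that $S$ has reach at least $\tau$ if every point at distance less than $\tau$ from $S$ has a unique nearest point in $S$. Write $U_\rho=\{z:\operatorname{dist}(z,S)<\rho\}$.

**Lemma 3.2.** *For $\ell_2$ attacks, $\mathcal H=\{z:z\in\operatorname{conv}S_z\}$. If $S$ has reach at least $\tau>\varepsilon$, then $\mathcal H\subset U_\rho$ for every*
$$\rho>\rho_0:=\tau-\sqrt{\tau^2-\varepsilon^2}.$$

By an *on-manifold attack* we mean an attack restricted to a small neighborhood of $\mathcal H$. In $\ell_2$, such an attack leaves the manifold by only about $\varepsilon/2\tau$ times the budget $\varepsilon$.

## 4 Warm-up: Eigenspace Attacks on Arbitrary Networks

In this section the attack norm is $\ell_2$ and $F(z,y)=g(Wz+b,y)$. The $C^1$ function $g$ contains all later layers and the loss. Let $q=\nabla g(Wx'+b,y)$, so that $p=W^\top q$.

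### 4.1 Adversarial Distribution Shift

The usual attacks satisfy $p=\alpha\delta$ with $\alpha\ge0$. For a fixed radius, $\alpha=|p|/\varepsilon$. For the penalty form used by Xiao et al., in which $x'$ maximizes $F(z,y)-\frac L2|z-x|^2$, we have $\alpha=L$. The next theorem does not need compact support.

**Theorem 4.1 (Distribution shift of classifiers).** *Suppose that $p=\alpha\delta$ and $\mathbb E\,\alpha(|x|^2+|\delta|^2)<\infty$. Let $W$ be stationary under weight decay $\lambda\ge0$, that is, $\mathbb E[qx'^\top]+\lambda W=0$. Then*
$$\mathbb E[\alpha xx^\top]=\mathbb E[\alpha x'x'^\top]+\mathbb E[\alpha\delta\delta^\top]+2\lambda W^\top W.$$
*In the penalty form, if the bias is also stationary ($\mathbb Eq=0$), then $\mathbb Ex'=\mathbb Ex$ and*
$$\operatorname{Cov}(x)=\operatorname{Cov}(x')+\operatorname{Cov}(\delta)+\frac{2\lambda}LW^\top W.\tag{4.1}$$

The covariances are pooled over the classes. By (4.1), the attack increases no eigenvalue. Moreover, its energy in any bottom eigenspace is at most the sum of the corresponding eigenvalues of the data. Both conclusions hold without weight decay.

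**Comparison with the Gaussian model.** A likelihood model has a square matrix $W$ and an additional loss term $-\log|\det W|$. With $\lambda=0$, stationarity becomes $\mathbb E[qx'^\top]=W^{-\top}$, and the same proof gives
$$\operatorname{Cov}(x)=\operatorname{Cov}(x')+\operatorname{Cov}(\delta)-\frac2LI.$$
For a Gaussian density, $g=|\cdot|^2/2$. With $\Sigma=(W^\top W)^{-1}$, we then have $\operatorname{Cov}(x')=\Sigma$ and $\operatorname{Cov}(\delta)=L^{-2}\Sigma^{-1}$. Concavity of the attack problem selects the larger root of the resulting quadratic, so a data eigenvalue $\mu$ becomes
$$\frac\mu2+\frac1L+\frac\mu2\sqrt{1+\frac4{L\mu}}.$$
This is the formula of Ilyas et al. (2019) and Xiao et al. (2022, Thm. 5.4). The inflation is caused by the log-determinant, which a classifier does not have.

### 4.2 Excess Risk along SGD

Let $S$ lie in a linear subspace, and let $P$ be the projection onto its orthogonal complement. At each step, draw a fresh example and radius, compute an optimal attack, and set $W_{t+1}=W_t-\gamma q_tx_t'^\top$. The other parameters may be updated by any rule.

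**Theorem 4.2 (Linear manifolds).** *Let $\nu$ be $c$-spread, let $|q_t|\le G$, and put $U=\{z:|Pz|<\rho\}$. Then*
$$\frac1T\sum_{t<T}\mathbb E\operatorname{Gap}_U(F_t)\le\frac{\varepsilon^2}{2c\rho^2}\Big(\frac{|W_0P|^2}{\gamma T}+\gamma G^2\varepsilon^2\Big).$$

For $\gamma\asymp T^{-1/2}$, the bound is $O(T^{-1/2})$, whether or not training converges. Under standard training $W_tP$ never changes, which causes the vulnerability found by Melamed et al. (2023).

**Take-away message.** After $\ell_2$ adversarial training, the regular attack concentrates on the top eigenspace of the data.

## 5 Theoretical Analysis: On-manifold Attacks on Curved Manifolds

A curved manifold can span $\mathbb R^d$, so eigenspaces no longer describe it. In this section, $S$ is any compact set, the attack norm is arbitrary, and $U$ is any open set containing $\mathcal H$.

### 5.1 A Descent Direction Common to All Networks

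**Lemma 5.1 (Contraction field).** *There are $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $t_0>0$ with the following property. Let $\Phi_t(z)=z-tV(z)$, where $0<t\le t_0$. If $x\in S$ and $\|z-x\|\le\varepsilon$, then*
$$\|\Phi_t(z)-x\|\le\|z-x\|-t\,\mathbf 1\{z\notin U\text{ or }\Phi_t(z)\notin U\}.\tag{5.1}$$

Fix such a field $V$. It depends only on $S,\varepsilon,U$ and the norm. It is used only in the analysis, and the learner does not know it.

**Theorem 5.1 (Descent inequality).** *If $\nu$ is $c$-spread, then every locally Lipschitz $F$ satisfies*
$$\liminf_{t\downarrow0}\frac{\mathcal R(F)-\mathcal R(F\circ\Phi_t)}t\ \ge\ \frac c\varepsilon\operatorname{Gap}_U(F).\tag{5.2}$$
*If $F$ is $C^1$, every first-order attack satisfies*
$$p\cdot V(x')\ge\|p\|_*\mathbf 1\{x'\notin U\}.\tag{5.3}$$

It remains to show that training can follow this direction. We do so for two architectures.

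### 5.2 Deep ReLU Networks

Consider the network
$$f(z)=W_N\operatorname{ReLU}\big(W_{N-1}\cdots\operatorname{ReLU}(W_2\operatorname{ReLU}(h(z)))\big),$$
with $F(z,y)=\ell(f(z),y)$ for a locally Lipschitz loss $\ell\ge0$, such as cross-entropy. The widths are arbitrary. The first layer $h$ is a trainable linear map of infinitely many Fourier features with Matérn spectrum and bandwidth $\sigma\in(0,1]$. Equivalently, $h$ ranges over the vector-valued Sobolev space of order $s=\lfloor d/2\rfloor+2$, with squared weight norm
$$\|h\|_\sigma^2=\sum_{i=0}^s\binom si\sigma^{2i}\int_{\mathbb R^d}|D^ih|^2.$$
All layers are trained, with any weight decay $\lambda>0$:
$$J=\mathcal R(F)+\frac\lambda2\Big(\|h\|_\sigma^2+\sum_{l=2}^N|W_l|^2\Big).$$

**Theorem 5.2 (Local minimizers).** *Let $\nu$ be $c$-spread. There is a constant $C$, depending only on $S,\varepsilon,U$ and the attack norm, such that every local minimizer of $J$ satisfies*
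$$\operatorname{Gap}_U(F)\le\frac{CJ}{cN}.$$
*Suppose that the attack is $\ell_2$, that $S$ is a smooth closed manifold of reach at least $\tau\ge2\varepsilon$, and that $U=U_\rho$ with $\rho_0<\rho\le\varepsilon$. For $\sigma$ below a threshold depending only on $S,\varepsilon,\rho$, one can take*
$$C=110\,(d+2)\Big(\frac\varepsilon{\rho-\rho_0}\Big)^2.$$

The explicit constant does not involve the volume of the manifold, the labels, the widths, or $\lambda$.

### 5.3 Finite Residual Networks

Consider $N$ residual blocks followed by a head:
$$z_0=z,\qquad z_{j+1}=z_j+\tfrac1NA_j\phi(z_j),\qquad F(z,y)=g(z_N,y).$$
The head $g$ is any $C^1$ network composed with a loss, normalized so that $0\le g\le1$ and $|\nabla g|\le G_0$. The matrices $A_j\in\mathbb R^{d\times k}$ are trained. The $C^2$ features $\phi:\mathbb R^d\to\mathbb R^k$ are fixed and satisfy
$$|\phi|\le1,\qquad\|D\phi\|_{\rm op}\le\beta,\qquad\|D^2\phi\|_{\rm op}\le\beta^2.$$
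For sequences of matrices, put $\|A\|^2=\frac1N\sum_{j<N}|A_j|^2$. The objective is $J=\mathcal R(F)+\frac\lambda2\|A\|^2$.

For a tolerance $\eta>0$, let
$$\Lambda=\min\big\{|B|:\ \|B\phi(z)-V(z)\|\le\eta\text{ on }S^\varepsilon\big\}.$$
This is the weight norm that one block needs to point toward the manifold. It depends on neither the labels nor the head. It is almost surely finite for all large $k$ when $\phi_i(z)=k^{-1/2}\tanh(w_i\cdot z+b_i)$ with independent standard Gaussian $(w_i,b_i)$. Indeed, these parameters are dense, and tanh networks are dense in the continuous functions on a compact set (Cybenko, 1989).

Given an attack, run the network on $x'$ and let $p_j$ be the gradient of the loss with respect to $z_j$. Define
$$e_j=\mathbb E[p_{j+1}\phi(z_j)^\top]+\lambda A_j,\qquad G=\max_j\mathbb E|p_j|.$$
Thus $e$ is the training gradient in the metric $\|A\|$. We call $A$ *stationary* if $e=0$ for some optimal attack. Every local minimizer is stationary (Lemma A.1). We always have $G\le G_0\exp(\beta\|A\|)$.

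**Theorem 5.3 (Stationary points).** *For arbitrary weights and any first-order attack,*
$$\mathbb E\big[\|p\|_*\mathbf 1\{x'\notin U\}\big]\le\eta\,\mathbb E\|p\|_*+\Lambda\mathcal E,\tag{5.4}$$
*where*
$$\mathcal E=\Big(\lambda+\frac{3\beta G}{\sqrt N}\Big)\|A\|+\|e\|+2\sqrt{\beta G\|A\|\|e\|}.$$
*If $\nu$ is uniform and the attack is optimal, then*
$$\operatorname{Gap}_U(F)\le\eta+\varepsilon\Lambda\mathcal E.\tag{5.5}$$
*At every stationary point with $J\le1$ and $N\ge(3\beta G/\lambda)^2$, we have $\mathcal E\le3\sqrt\lambda$.*

The condition $J\le1$ holds for any descent method started at $A=0$. Inequality (5.4) does not need random radii, so it also covers the two standard forms of adversarial training.

**Corollary 5.1.** *Let the attack be $\ell_2$, and let $S$ be a smooth closed manifold of reach at least $\tau>\varepsilon$. Take $U=U_\rho$ with $\rho=\varepsilon^2/\tau$, and let $P_x$ be the projection onto the normal space at $x$.*

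1. *An optimal attack of fixed radius $\varepsilon$ satisfies*
$$\mathbb E|P_xp|\le\Big(\frac{3\varepsilon}\tau+\eta\Big)\mathbb E|p|+\Lambda\mathcal E.$$
2. *The penalty attack with $L\ge2/\varepsilon^2$ satisfies*
$$\mathbb P(x'\notin U_\rho)\le\frac{\eta\varepsilon+\Lambda\mathcal E/L}\rho.$$

Part 1 proves a version of the hypothesis of Srinivas et al. (2023), for the data manifold and for gradients at the attacked points. Their formulation concerns a signal manifold and gradients at clean points.

**Training by SGD.** Let the head be $g_\vartheta$, jointly $C^2$ in $(\vartheta,z)$, where $\vartheta$ lies in a compact convex set $\Theta$ on which the bounds above hold. Put $R=\lambda^{-2/3}$. Run projected SGD for $J$ on $\{\|A\|\le R\}\times\Theta$, starting at $A=0$. Each step uses a fresh example, a uniform radius and an optimal attack.

**Theorem 5.4 (SGD).** *Let $N\ge(3\beta G_0\exp(\beta R)/\lambda)^2$. There are $\gamma_0,C>0$, independent of $\mathcal D$ and $T$, such that SGD with step size $\gamma_0/\sqrt T$ satisfies*
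$$\frac1T\sum_{t<T}\mathbb E\operatorname{Gap}_U(F_t)\le\eta+(2\varepsilon\Lambda+4)\lambda^{1/3}+CT^{-1/8}.$$

The right side can be made arbitrarily small by choosing $\eta,k,\lambda,N,T$ in that order. This is a guarantee on the test distribution, for a finite network trained on finitely many examples. The required depth is large because the theorem uses the worst-case bound on $G$.

**Take-away message.** Adversarial training of a deep network removes the advantage of leaving the manifold. It does so even when it fails to find a robust classifier.

## 6 Further Analysis of On-manifold Attacks

**The tube radius is sharp.** Below $\rho_0$, the conclusion can fail completely.

**Theorem 6.1.** *Let $S$ be a circle of radius $\tau>\varepsilon$, let the attack be $\ell_2$, and let $\nu$ be uniform. For every $0<\rho<\rho_0$, there are a binary distribution on $S$ and a smooth randomized classifier with the following properties, where the loss is the probability of error:*

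- *it minimizes $\mathcal R$ among all continuous randomized classifiers;*
- *almost surely, $m(\varepsilon)=1$ and $m_{U_\rho}(\varepsilon)=0$.*

*With this classifier as the head, $A=0$ is a global minimizer for every $\phi,N,\lambda$, and its gap is $1$.*

**On-manifold adversarial examples can survive.** A small gap does not imply robustness. In the next example the head is frozen, and every iterate of Thm. 5.4 is accurate but has no robustness on the manifold.

**Theorem 6.2.** *Let the data be uniform on a segment $S$ with a single label, and let the attack be $\ell_2$. Fix an open set $U\supset S$, features $\phi$, and $R,\zeta>0$. There is a smooth head such that, whenever $N\ge4\beta^2R^2$ and $\|A\|\le R$, the clean loss is at most $\zeta$ and $m_U(\zeta)=1$ at every data point.*

**Random radii are needed for the gap.** Take $S=\{0\}$. Let the head vanish on a small neighborhood $U$ of $0$ and equal $1$ at a point of norm $\varepsilon/2$. For the fixed radius $\varepsilon$, the optimal attack has $p=0$. Hence $A=0$ is stationary and its gap is $1$. This explains the gradient weight in (5.4). The same network is also a global minimizer of standard training.

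**The role of the norm.** The results of Section 5 hold for $\ell_\infty$, but the local hull can then be thick. If $S$ contains $(\pm\varepsilon,0,\dots,0)$, the triangle inequality shows that $\mathcal H$ contains every $(0,v)$ with $\|v\|_\infty\le\varepsilon$.

The variance comparison in Thm. 4.1 also fails for $\ell_\infty$. Let $x=y\mu\in\mathbb R^2$, with uniform $y=\pm1$ and $\mu_1>\mu_2>\varepsilon$. Adversarial logistic regression with weight decay returns a positive multiple of $\mu-(\varepsilon,\varepsilon)$. Its adversarial examples are $y(\mu-(\varepsilon,\varepsilon))$, which have variance orthogonal to the data. Thus Thm. 4.1 does not conflict with the spectra measured by Xiao et al., whose budgets $0.3$ and $8/255$ are the customary $\ell_\infty$ ones.

## 7 Conclusion

For the adversarially trained networks studied here, regular attacks gain almost nothing over on-manifold attacks. In $\ell_2$, the manifold must be thickened by $\tau-\sqrt{\tau^2-\varepsilon^2}$, and this amount is sharp. This supports the recommendation of Xiao et al. to concentrate on on-manifold adversarial examples.

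The results on curved manifolds use either an infinitely wide first layer or residual blocks with shared fixed features. The gap bounds assume exact inner maximization. Removing these restrictions, and obtaining a polynomial depth in Thm. 5.4, remain open.

## References

- Z. Allen-Zhu and Y. Li (2021). Feature purification: How adversarial training performs robust deep learning. *FOCS*.
- A. N. Bhagoji, D. Cullina and P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- E. Boix-Adserà, N. Mallinar, J. B. Simon and M. Belkin (2025). The Features at Convergence Theorem. arXiv:2507.05644.
- J. F. Bonnans and A. Shapiro (2000). *Perturbation Analysis of Optimization Problems*. Springer.
- G. Cybenko (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
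- S. Du, W. Hu and J. Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- R. Durier and C. Michelot (1986). Sets of efficient points in a normed space. *J. Math. Anal. Appl.*
- H. Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.*
- N. García Trillos, M. Jacobs and J. Kim (2023). The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*.
- J. Gilmer et al. (2018). Adversarial spheres. arXiv:1801.02774.
- R. Haldar, Y. Xing and Q. Song (2024). Effect of ambient-intrinsic dimension gap on adversarial vulnerability. arXiv:2403.03967.
- Z. Hou and X. Liu (2026). Towards one-for-all robustness across a continuum of threat levels. arXiv:2609.02440.
- A. Ilyas et al. (2019). Adversarial examples are not bugs, they are features. *NeurIPS*.
- A. Madry et al. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
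- O. Melamed, G. Yehudai and G. Vardi (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783.
- A. Mousavi-Hosseini, A. Javanmard and M. A. Erdogdu (2024). Robust feature learning for multi-index models in high dimensions. arXiv:2410.16449.
- H. Owhadi (2023). Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. *Physica D*.
- M. S. Pydi and V. Jog (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- S. Srinivas, S. Bordt and H. Lakkaraju (2023). Which models have perceptually-aligned gradients? An explanation via off-manifold robustness. *NeurIPS*.
- D. Stutz, M. Hein and B. Schiele (2019). Disentangling adversarial robustness and generalization. *CVPR*.
- C. Szegedy et al. (2014). Intriguing properties of neural networks. *ICLR*.
- D. Tsipras et al. (2019). Robustness may be at odds with accuracy. *ICLR*.
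- J. Xiao, L. Yang, Y. Fan, J. Wang and Z.-Q. Luo (2022). Understanding adversarial robustness against on-manifold adversarial examples. arXiv:2210.00430.
- W. Zhang et al. (2022). A manifold view of adversarial risk. arXiv:2203.13277.

## Appendix A: Proof of the Theorems

### A.1 Proof of Lemma 3.1

Fix $(x,y)$. For locally Lipschitz $F$, the function $m$ is Lipschitz and nondecreasing on $[0,\varepsilon]$. Since $x\in U$, we have $m(0)\le m_U(r)\le m(r)$.

Given $r$, let $r_0$ be the largest radius in $[0,r]$ with $m(r_0)=m_U(r)$. For $v\in(r_0,r]$, we have $m(v)>m_U(r)\ge m_U(v)$. Integrating $m'$ over this interval gives
$$\sup_{r\le\varepsilon}[m(r)-m_U(r)]\le\int_0^\varepsilon m'(v)\mathbf 1\{m(v)>m_U(v)\}\,dv.\tag{A.1}$$

Now let $F$ be $C^1$, let $m$ be differentiable at $r\in(0,\varepsilon)$, and let $x'$ be any maximizer at radius $r$. First-order optimality on the ball gives $p\cdot\delta=r\|p\|_*$. The function $v\mapsto m(v)-F(x+v\delta/r,y)$ is nonnegative and vanishes at $r$. Its derivative there is zero, so
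$$m'(r)=\|p\|_*.$$
If $m(r)>m_U(r)$, then $x'\notin U$. Together with (A.1) and $\nu(dr)\ge(c/\varepsilon)\,dr$, this proves the first claim. For uniform $\nu$ and $F\le1$, we get $\mathbb E\|p\|_*=\mathbb E[m(\varepsilon)-m(0)]/\varepsilon\le1/\varepsilon$. ∎

### A.2 Proof of Lemma 3.2

If $z\in S^\varepsilon$ is outside $\operatorname{conv}S_z$, its projection onto this compact convex set is strictly closer to every point of $S_z$. Conversely, if $z=\sum_i\pi_ix_i$ is a convex combination of points of $S_z$, then $z$ minimizes $w\mapsto\sum_i\pi_i|w-x_i|^2$. So no $w$ is strictly closer to all the $x_i$. This proves the first claim.

Let $a=\operatorname{dist}(z,S)\in(0,\varepsilon]$. Let $\bar z$ be the nearest point of $S$, and put $u=(z-\bar z)/a$. Federer (1959, Thm. 4.8(7)) proves that
$$u\cdot(x-\bar z)\le\frac{|x-\bar z|^2}{2\tau}\qquad(x\in S).$$
Equivalently, $|\bar z+\tau u-x|\ge\tau$. For $x\in S_z$, this gives
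$$\tau^2\le|z-x+(\tau-a)u|^2\le\varepsilon^2+2(\tau-a)\,u\cdot(z-x)+(\tau-a)^2.$$
Since $\tau^2-\varepsilon^2=(\tau-\rho_0)^2$, we obtain
$$u\cdot(z-x)\ge\frac{(\tau-\rho_0)^2-(\tau-a)^2}{2(\tau-a)}\ge a-\rho_0.\tag{A.2}$$
If $a>\rho_0$, then $u$ separates $z$ from $S_z$, and $z\notin\mathcal H$. ∎

### A.3 Proof of Thm. 4.1 and Thm. 4.2

**Thm. 4.1.** Multiply the stationarity condition by $W^\top$. Since $W^\top q=\alpha\delta$,
$$\mathbb E[\alpha\delta x'^\top]=-\lambda W^\top W.$$
Expanding $\mathbb E[\alpha(x'-\delta)(x'-\delta)^\top]$ proves the first identity. In the penalty form, $L\,\mathbb E\delta=W^\top\mathbb Eq=0$. Dividing by $L$ and subtracting the common outer product of the means gives (4.1). ∎

**Thm. 4.2.** We have $Px'=P\delta$. Whenever $p\ne0$, we also have $p=|p|\delta/|\delta|$. Hence
$$p\cdot Px'\ge\frac{|p|\,|Px'|^2}\varepsilon\ge\frac{\rho^2}\varepsilon|p|\,\mathbf 1\{x'\notin U\}.$$
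Lemma 3.1, applied conditionally on the past, gives
$$\mathbb E\operatorname{Gap}_U(F_t)\le\frac{\varepsilon^2}{c\rho^2}\,\mathbb E[p_t\cdot Px_t'].$$
The update rule gives
$$|W_{t+1}P|^2\le|W_tP|^2-2\gamma\,p_t\cdot Px_t'+\gamma^2G^2\varepsilon^2.$$
Take expectations and sum over $t$. ∎

### A.4 Proof of Lemma 5.1 and Thm. 5.1

**Lemma 5.1.** Let $z_*\in S^\varepsilon\setminus\mathcal H$. Choose $w$ strictly closer than $z_*$ to all of $S_{z_*}$, and put $v=z_*-w$. There are $\kappa>0$ and an open neighborhood $O$ of $z_*$ such that
$$\|z-v-x\|\le\|z-x\|-\kappa\qquad(z\in O,\ x\in S_z).$$
Otherwise, there would be $z_n\to z_*$ and $x_n\in S_{z_n}$ violating this inequality with $\kappa=1/n$. A limit point $x\in S_{z_*}$ of $(x_n)$ would satisfy $\|w-x\|\ge\|z_*-x\|$, a contradiction. In particular, $O$ misses $\mathcal H$, so $\mathcal H$ is compact.

Choose an open set $U'\supset\mathcal H$ with compact closure in $U$. Cover the compact set $S^\varepsilon\setminus U'$ by finitely many of these neighborhoods $O_i$, with corresponding $v_i$ and $\kappa_i$. Choose $0\le\chi_i\in C_c^\infty(O_i)$ whose sum is at least $1$ on that set, and define
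$$V=\sum_i\chi_iv_i/\kappa_i.$$
For small $t$, the point $\Phi_t(z)$ is a convex combination of $z$ and the points $z-v_i$, the latter having weights $t\chi_i(z)/\kappa_i$. By convexity of the norm,
$$\|\Phi_t(z)-x\|\le\|z-x\|-t\sum_i\chi_i(z)\qquad(x\in S_z).$$
For small $t$, every $z\in U'$ has both $z$ and $\Phi_t(z)$ in $U$. This proves (5.1). ∎

**Thm. 5.1.** Let $m_t(r)$ be the maximal loss of $F\circ\Phi_t$ at radius $r$. By (5.1), $\Phi_t$ maps the ball of radius $r$ around $x$ into itself. Each image point lies either in $U$ or in the ball of radius $r-t$. Therefore
$$m_t(r)\le\max\{m_U(r),\,m((r-t)_+)\}\le m(r).$$
At every $r$ where $m$ is differentiable, it follows that
$$\liminf_{t\downarrow0}\frac{m(r)-m_t(r)}t\ge m'(r)\mathbf 1\{m(r)>m_U(r)\}.$$
The quotients are nonnegative, so Fatou's lemma and (A.1) give (5.2).

For a first-order attack, (5.1) gives
$$p\cdot(\delta-tV(x'))\le\|p\|_*\big(\|\delta\|-t\,\mathbf 1\{x'\notin U\}\big).$$
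Subtracting $p\cdot\delta=\|p\|_*\|\delta\|$ proves (5.3). ∎

### A.5 Proof of Thm. 5.2

**The cost of the contraction.** Let $K_V$ be the Euclidean Lipschitz constant of $V$. For $tK_V<1$, the map $\Phi_t$ is a diffeomorphism with $\det D\Phi_t\ge(1-tK_V)^d$. Its derivatives of order at least two are $O(t)$. For small $t$ and $i\le s$, the chain rule gives
$$|D^i(h\circ\Phi_t)|\le\Big[(1+tK_V)^i|D^ih|+C_1t\sum_{1\le l<i}|D^lh|\Big]\circ\Phi_t.$$
Change variables and use $\sigma^i\le\sigma\cdot\sigma^l$ for $l<i$. This yields
$$\|h\circ\Phi_t\|_\sigma\le(1-tK_V)^{-d/2}\big[(1+tK_V)^s+C_2t\sigma\big]\|h\|_\sigma,$$
where $C_1,C_2$ depend only on $V$ and $d$. Hence
$$\|h\circ\Phi_t\|_\sigma^2\le(1+\kappa t+O(t^2))\|h\|_\sigma^2,\qquad\kappa=(2d+4)K_V+2C_2\sigma.\tag{A.3}$$
Also, $h\circ\Phi_t\to h$ in this norm as $t\to0$. This is clear for $h\in C_c^\infty$, and it follows for general $h$ from density and (A.3).

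**Local minimality.** Replacing $h$ by $h\circ\Phi_t$ replaces $F$ by $F\circ\Phi_t$. For small $t$, this cannot decrease $J$. Comparing (5.2) with (A.3) gives
$$\frac c\varepsilon\operatorname{Gap}_U(F)\le\kappa\,\frac\lambda2\|h\|_\sigma^2.$$
For $a>0$, the rescaling $(h,W_l)\mapsto(ah,W_l/a)$ leaves $f$ unchanged. Local minimality at $a=1$ forces $|W_l|=\|h\|_\sigma$ for every $l$. Thus $\frac\lambda2\|h\|_\sigma^2\le J/N$, and
$$\operatorname{Gap}_U(F)\le\frac{\varepsilon\kappa J}{cN}.$$
Since $\sigma\le1$, the first claim follows.

**The explicit constant.** Put $\Delta=(\rho-\rho_0)/3$, $a(z)=\operatorname{dist}(z,S)$ and $u=\nabla a$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[\rho_0+\Delta,3\varepsilon/2]$, equals $1$ on $[\rho_0+2\Delta,\varepsilon]$, and satisfies $|\chi'|\le2/\Delta$. Define
$$V=\frac{2\varepsilon}\Delta\chi(a)\,u.$$

We first check (5.1). Let $x\in S_z$ and $\delta=z-x$. There is nothing to prove about the distance where $\chi=0$. Elsewhere, (A.2) gives $u\cdot\delta\ge\Delta$. For small $t$, the step length $v=2t\varepsilon\chi/\Delta$ is at most $\Delta$, so
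$$|\delta-vu|^2\le|\delta|^2-v\Delta\le|\delta|^2-2t\chi|\delta|.$$
Thus $|\Phi_t(z)-x|\le|\delta|-t\chi$. Where $\chi<1$, we have $a<\rho_0+2\Delta$, so both $z$ and $\Phi_t(z)$ lie in $U_\rho$. This proves (5.1).

The function $a$ is smooth on $\{0<a<\tau\}$. The eigenvalues of its Hessian are among $0$, $1/a$ and $-\kappa_i/(1-a\kappa_i)$, where the principal curvatures satisfy $|\kappa_i|\le1/\tau$. On the support of $V$, both $a$ and $\tau-a$ are at least $\Delta$, so $\|Du\|_{\rm op}\le1/\Delta$. Consequently,
$$K_V\le\frac{6\varepsilon}{\Delta^2}=\frac{54\varepsilon}{(\rho-\rho_0)^2}.$$
When $\varepsilon C_2\sigma\le1$, we get $\varepsilon\kappa\le110(d+2)\varepsilon^2/(\rho-\rho_0)^2$. ∎

### A.6 Proof of Thm. 5.3 and Corollary 5.1

Backpropagation gives
$$p_j=p_{j+1}+\tfrac1N\big(A_jD\phi(z_j)\big)^\top p_{j+1}.$$
In particular, $|p_j|\le G_0\prod_i(1+\beta|A_i|/N)\le G_0\exp(\beta\|A\|)$. Define
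$$M_j=\mathbb E[p_j\phi(z_j)^\top],\qquad Q_j=\mathbb E[p_{j+1}\phi(z_j)^\top]=e_j-\lambda A_j.$$
We show that $|M_j|$ cannot decrease much across the layers, and that it is small at some layer.

**Change across one layer.** Consider the bilinear form
$$\omega_j(B,B')=\mathbb E\big[p_{j+1}\cdot B\,D\phi(z_j)\,B'\phi(z_j)\big].$$
It satisfies $|\omega_j(B,B')|\le\beta G|B||B'|$. The backward recursion gives
$$\langle B,M_j-Q_j\rangle=\tfrac1N\omega_j(A_j,B),\qquad\text{so}\quad|M_j-Q_j|\le\tfrac{\beta G}N|A_j|.\tag{A.4}$$
A Taylor expansion of $\phi(z_{j+1})$ at $z_j$ gives
$$\Big|\langle B,M_{j+1}-Q_j\rangle-\tfrac1N\omega_j(B,A_j)\Big|\le\frac{\beta^2G}{2N^2}|B||A_j|^2.$$
Take $B=Q_j$, and note that $|Q_j|\le G$. The weight decay terms cancel:
$$\omega_j(Q_j,A_j)-\omega_j(A_j,Q_j)=\omega_j(e_j,A_j)-\omega_j(A_j,e_j).$$
It follows that
$$\begin{aligned}|M_{j+1}|^2-|M_j|^2&=2\langle Q_j,M_{j+1}-M_j\rangle+|M_{j+1}-Q_j|^2-|M_j-Q_j|^2\\&\ge-\frac{4\beta G}N|e_j||A_j|-\frac{2\beta^2G^2}{N^2}|A_j|^2.\end{aligned}$$

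**Summing over the layers.** By Cauchy–Schwarz, for every $j$,
$$|M_0|^2\le|M_j|^2+4\beta G\|e\|\|A\|+\frac{2\beta^2G^2}N\|A\|^2.$$
A minimum is at most a root mean square, so (A.4) gives
$$\min_{j<N}|M_j|\le\|e\|+\Big(\lambda+\frac{\beta G}N\Big)\|A\|.$$
Since $1/N+\sqrt{2/N}\le3/\sqrt N$, we conclude that $|M_0|\le\mathcal E$.

**Conclusion of Thm. 5.3.** Choose $B$ attaining $\Lambda$. Since $z_0=x'$ and $p_0=p$,
$$\mathbb E[p\cdot V(x')]\le\eta\,\mathbb E\|p\|_*+\langle B,M_0\rangle\le\eta\,\mathbb E\|p\|_*+\Lambda\mathcal E.$$
With (5.3), this proves (5.4). Lemma 3.1 then gives (5.5). If $e=0$, $J\le1$ and $N\ge(3\beta G/\lambda)^2$, then $\|A\|\le\sqrt{2/\lambda}$ and $\mathcal E\le2\lambda\|A\|\le3\sqrt\lambda$. ∎

**Corollary 5.1.** Note that $\rho=\varepsilon^2/\tau>\rho_0$, so $\mathcal H\subset U_\rho$. For $x,w\in S$, Federer (1959, Thm. 4.18) gives $|P_x(w-x)|\le|w-x|^2/2\tau$.

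If $x'\in U_\rho$, its nearest point $w\in S$ satisfies $|w-x|\le2\varepsilon$. Hence $|P_x\delta|\le\rho+2\varepsilon^2/\tau=3\varepsilon^2/\tau$. For a fixed radius, $p=|p|\delta/\varepsilon$, and therefore
$$|P_xp|\le\frac{3\varepsilon}\tau|p|+|p|\,\mathbf 1\{x'\notin U_\rho\}.$$
Part 1 follows from (5.4).

For the penalty attack, $0\le F\le1$ implies $|\delta|\le\sqrt{2/L}\le\varepsilon$. Also $p=L\delta$, so the attack is first-order. We have $|p|\le L\varepsilon$ always, and $|p|\ge L\rho$ when $x'\notin U_\rho$. Part 2 follows from (5.4). ∎

### A.7 Proof of Thm. 5.4

We use Danskin's theorem (Bonnans and Shapiro, 2000, Thm. 4.13). It states that if $\mathcal P$ is compact, and $\psi(A,\pi)$ and $\nabla_A\psi(A,\pi)$ are jointly continuous, then $\max_{\pi\in\mathcal P}\psi(A,\pi)$ has a directional derivative in every direction $B$. This derivative is the maximum of $\langle\nabla_A\psi(A,\pi),B\rangle$ over the maximizers $\pi$.

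**Lemma A.1.** *Fix the head. If $A$ is a local minimizer of $J+\xi$, where $\xi$ is smooth, then some optimal attack has $e=-\nabla\xi(A)$.*

*Proof.* Let $\mathcal P$ be the set of laws of $(x,y,r,x')$ with $(x,y,r)\sim\mathcal D\otimes\nu$ and $\|x'-x\|\le r$. It is convex and weakly compact. By measurable selection,
$$J(A)=\max_{\pi\in\mathcal P}\mathbb E_\pi F(x',y)+\tfrac\lambda2\|A\|^2,$$
and the maximizers are the optimal attacks. Their gradients $e$ form a compact convex set. By Danskin's theorem, $\max_e\langle e+\nabla\xi(A),B\rangle\ge0$ for every $B$. By separation, this set contains $-\nabla\xi(A)$. ∎

Write $\theta=(A,\vartheta)$, with $\|\theta\|^2=\|A\|^2+|\vartheta|^2$, and let $\Omega$ be the constraint set. Choose $K\ge1$ bounding the first two $\theta$-derivatives of both $F_\theta$ and $F_\theta+\frac\lambda2\|A\|^2$, for $\theta\in\Omega$ and inputs in $S^\varepsilon$. By compactness, $K$ is finite, and it does not depend on $\mathcal D$. Set $\gamma=(K^3T)^{-1/2}$.

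**Approximate stationarity.** Let $v_t$ be the stochastic gradient and $\bar v_t$ its conditional mean. Keeping the attack fixed and using Taylor's theorem gives
$$J(\theta)\ge J(\theta_t)+\langle\bar v_t,\theta-\theta_t\rangle-\tfrac K2\|\theta-\theta_t\|^2\qquad(\theta\in\Omega).\tag{A.5}$$
Define
$$\Psi(\theta)=\min_{\theta'\in\Omega}\big[J(\theta')+K\|\theta'-\theta\|^2\big].$$
The minimizer is unique, because $J+\frac K2\|\cdot\|^2$ is convex on $\Omega$. Let $\hat\theta_t=(\hat A^t,\hat\vartheta_t)$ be the minimizer at $\theta_t$, and put $D_t=\|\hat\theta_t-\theta_t\|$.

Since $J(\hat\theta_t)+KD_t^2\le J(\theta_t)$, inequality (A.5) yields $\langle\bar v_t,\hat\theta_t-\theta_t\rangle\le-KD_t^2/2$. Projection is nonexpansive, so
$$\begin{aligned}\mathbb E\Psi(\theta_{t+1})&\le\mathbb E\big[J(\hat\theta_t)+K\|\theta_t-\gamma v_t-\hat\theta_t\|^2\big]\\&\le\mathbb E\Psi(\theta_t)-K^2\gamma\,\mathbb ED_t^2+K^3\gamma^2.\end{aligned}$$
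We have $\Psi\ge0$ and $\Psi(\theta_0)\le1$. Summing gives
$$\mathbb EJ(\hat\theta_t)\le2\quad(t<T),\qquad\frac1T\sum_{t<T}\mathbb ED_t^2\le\frac2{\sqrt{KT}}.\tag{A.6}$$

**Bounding the gap.** By Markov's inequality,
$$\mathbb P(\|\hat A^t\|=R)\le\frac4{\lambda R^2}=4\lambda^{1/3}.$$
On this event, we use the trivial bound of $1$ on the gap. Otherwise, $\hat A^t$ is an interior minimizer with $\hat\vartheta_t$ fixed. Lemma A.1 gives an optimal attack at $\hat\theta_t$ with $\|e\|\le2KD_t$. By (5.5) and the assumption on $N$,
$$\operatorname{Gap}_U(F_{\hat\theta_t})\le\eta+\varepsilon\Lambda\Big(2\lambda^{1/3}+2KD_t+2\sqrt{2\beta G_0\exp(\beta R)RKD_t}\Big).$$
Finally, $|F_{\theta_t}-F_{\hat\theta_t}|\le KD_t$ on $S^\varepsilon$, so their gaps differ by at most $2KD_t$. Averaging and applying Jensen's inequality to (A.6) proves the theorem. ∎

### A.8 Proof of Thm. 6.1 and Thm. 6.2

**Thm. 6.1.** Let $\omega>0$ be small and put $a=\varepsilon-\omega$. Choose coordinates so that $x_\pm=(\pm a,0)$ lie on the circle. Give these points labels $\pm1$ and equal probabilities. A classifier outputs $+1$ with probability $\psi(z)$, so $F(z,+1)=1-\psi(z)$ and $F(z,-1)=\psi(z)$.

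For $|v|\le\omega$, the point $(v,0)$ is at distance $a-v$ from $x_+$ and at distance $a+v$ from $x_-$. Thus every continuous classifier satisfies
$$\mathcal R\ge\frac1{2\varepsilon}\int_{-\omega}^\omega\big[(1-\psi(v,0))+\psi(v,0)\big]\,dv=\frac\omega\varepsilon.$$
Equality holds when $\psi$ is a smooth nondecreasing function of $z_1$ that equals $0$ for $z_1\le-\omega$ and $1$ for $z_1\ge\omega$. This classifier has $m(\varepsilon)=1$ at both data points.

A point of positive loss within distance $\varepsilon$ of either data point satisfies
$$|z_1|\le\omega,\qquad z_2^2\le\varepsilon^2-(\varepsilon-2\omega)^2\le4\varepsilon\omega.$$
The origin is at distance $\tau-\sqrt{\tau^2-a^2}$ from the circle, and this tends to $\rho_0>\rho$ as $\omega\to0$. For small $\omega$, all these points lie outside $U_\rho$, so $m_{U_\rho}(\varepsilon)=0$. With this head, $A=0$ minimizes both the risk and the penalty. ∎

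**Thm. 6.2.** The residual branch of block $j$ has Lipschitz constant at most $\beta|A_j|/N\le\beta R/\sqrt N\le1/2$. Hence $z\mapsto z_N$ is a bijection of $\mathbb R^d$, and its inverse has Lipschitz constant at most $K=\exp(2\beta R)$. It moves each point by at most $R$.

Choose $0<\zeta'\le\zeta$ such that the closed $\zeta'$-neighborhood of $S$ lies in $U$. Take a lattice with covering radius at most $\zeta'/K$. Let $g$ be a smooth periodic function with values in $[0,1]$ that equals $1$ on the lattice and vanishes outside the balls of radius $\omega$ around it. Every data point is within $\zeta'$ of the preimage of a lattice point, so $m_U(\zeta)=1$.

The image of $S$ meets a bounded number of these balls, uniformly over $A$, $N$ and $\omega\le1$. The preimage of each ball has diameter at most $2K\omega$. The clean loss is therefore $O(\omega)$, uniformly over $A$ and $N$, and it is at most $\zeta$ for small $\omega$. ∎
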